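\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{w_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nstat}{n_{\mathrm{stat}}}
\newcommand{\nalg}{n_{\mathrm{alg}}}
\newcommand{\nsgd}{n_{\mathrm{SGD}}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{The Sample Complexity of Sequence Single-Index Models\\ at Every Polynomial Sequence Length}
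\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Sequence Single-Index (SSI) model, a label depends on the projections of $L$ Gaussian tokens in $\R^d$ on one hidden direction. We determine, up to a factor $d^{o(1)}$, how many sequences are needed to recover this direction, for general noisy links and every length polynomial in $d$. The answer is $\max_q dq^2/\xi(q)$, where $\xi(q)$ is the $\chi^2$-information between the label and the projections on a direction of squared overlap $q$. The maximum over $[d^{-1/2},1]$ is achieved in polynomial time, and no estimator of degree $d^{c}$ improves on it. The maximum over $[d^{-1},1]$ is the sample complexity of one-pass SGD with the best loss and learning rate. It follows that the sequence information exponent $k$, which label transformations can bypass at fixed length, becomes a computational barrier on long sequences: a generic mean-pooled target with $k\ge3$ costs $\min\{dL^{(k-2)/(k-1)},d^{k/2}\}$ sequences, although $d$ suffice statistically. We also show that tying weights across positions saves at least a factor $L$ on every position-symmetric target.
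\end{abstract}

Gaussian single-index models are the setting in which the cost of feature learning is best understood. For a link of information exponent $k\ge3$, one-pass stochastic gradient descent (SGD) uses about $d^{k-1}$ samples \cite{benarous}, and a smoothed variant uses $d^{k/2}$ \cite{smoothing}. This exponent is now regarded as a property of those algorithms more than of the problem. Transforming the labels or reusing data replaces it by the generative exponent, which is at most two for every polynomial link \cite{generative,repetita,lee}.

Arnaboldi, Loureiro, Stephan, Krzakala and Zdeborov\'a \cite{source} brought the first half of this picture to attention. They considered the \emph{sequence single-index} (SSI) model of \cite{cui,troiani}, which contains a tied rank-one attention layer. They introduced the \emph{sequence information exponent} (SIE), the lowest positive degree in the Hermite expansion of the link, and showed that it controls SGD with the square loss at fixed length $L$. They also compared a tied with an untied network as $L$ grows, and studied how positional encoding changes the landscape.

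These results are about particular students. Behind them lies a question about the data: \emph{how many sequences of length $L$ does learning require, whichever student is used?} In particular, is the SIE again an artifact of the algorithm? We answer both questions in the following model, in which the length and the link may change with $d$.

\begin{assumption}[Data distribution]\label{as:data}
Let $\ws$ be uniform on the unit sphere of $\R^d$. Given $\ws$, we observe $n$ independent pairs $(X,y)$. The matrix $X\in\R^{L\times d}$ has i.i.d.\ $\mathcal N(0,1)$ entries and rows $x_1,\dots,x_L$, and
\[
y\sim \mathsf P(\,\cdot\mid z),\qquad z=X\ws\in\R^L .
\]
Let $\Lambda(z,y)$ be the density of $\mathsf P(\cdot\mid z)$ with respect to the marginal law of $y$, and let $\Pb_0$ be the product of the laws of $X$ and $y$. For a constant $A\ge1$, we have $L\le d^A$, $n\le d^A$ and $0<\E_0(\Lambda-1)^2\le d^A$.
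\end{assumption}

The upper bound on $\E_0(\Lambda-1)^2$ holds for any label taken from a vocabulary of size $d^A$. No smoothness or symmetry is required. The lower bounds, and only they, use some noise.

\begin{assumption}[Label noise]\label{as:noise}
$\Lambda\ge\delta$ everywhere, where $\delta\ge d^{-o(1)}$.
\end{assumption}

Any link satisfies this once each label is redrawn from its marginal with probability $\delta$. Some noise is natural in a hardness statement, since lattice methods can solve noiseless index models \cite{song}.

\paragraph{Main results ---} One generating function $\xi$ of the link determines the sample complexity, up to factors $d^{o(1)}$.
\begin{itemize}
\item We give a formula for the sample complexity of efficient recovery in every such model, with a polynomial-time algorithm and a matching lower bound for low-degree \emph{estimation} (Theorem~\ref{thm:main}).
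\item The same formula on a wider interval gives the sample complexity of the best one-pass SGD. Its lower bound covers all losses, all learning-rate schedules, and positional encodings orthogonal to $\ws$ (Theorem~\ref{thm:sgd}).
\item We compute the exponents of mean-pooled targets for all $L=d^\beta$ (Theorem~\ref{thm:pool}). More generally, for targets with a small Hessian, such as pooled attention layers with bounded scores, the SIE is the exact computational exponent once the sequence is long enough (Theorem~\ref{thm:diffuse}).
\item Between optimal learners, weight tying gains at least a factor $L$ on position-symmetric targets, and exactly $L$ on mean-pooled ones (Theorem~\ref{thm:gain}).
\end{itemize}
Our algorithms know the link. The low-degree bounds are unconditional theorems about a class of estimators. As usual, they are evidence, and not a proof, of hardness for all polynomial-time algorithms.

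\paragraph{Further related works ---} For a fixed link with a fixed number of indices, the rate $d^{k/2}$ at generative exponent $k\ge2$ is due to \cite{generative,leap}. Sequence models of fixed length were solved in the regime $n\propto d$ in \cite{troiani}. Dimension-dependent links are treated in \cite{joshi,latourelle}. The lower bounds of \cite{generative,joshi} are for detection and treat each degree separately. On long sequences such bounds are not tight, because different degrees cooperate.

Closest to our pooling theorem is the noise sensitivity exponent of \cite{defilippis}, the first power of a link that correlates with the second Hermite polynomial. It gives the message-passing threshold of even links at large noise and of wide even committee machines, with $d\to\infty$ taken first. Our expansion is of the same kind, but involves all degrees, at lengths polynomial in $d$. Exponents of powers of the link also appear in \cite{lee,tsiolis}.

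Our lower bound adapts the cumulant method of Schramm and Wein \cite{schramm} to independent samples from a general channel, with degree counted in samples as in \cite{brennan,kunisky}. The resulting criterion is a form of the monotonicity of the annealed Franz--Parisi potential, which \cite{tsirkas} related to low-degree estimation in Gaussian additive models. The algorithm combines partial traces \cite{hopkins,generative} with power iteration from side information \cite{montanari}. On the side of SGD, \cite{barzilai} proves information-exponent lower bounds for non-spherical SGD, \cite{waber} separates tied from untied SGD on symmetric multi-index teachers, and \cite{xu} studies attention of extensive rank.

\section{Setting and definitions}

We write $a\lesssim b$ if, for every $\eta>0$, $a\le d^\eta b$ for all large $d$. We write $a\approx b$ if $a\lesssim b\lesssim a$. Let $h_j$ be the orthonormal Hermite polynomials. For $\alpha\in\mathbb N^L$, put $h_\alpha(z)=\prod_l h_{\alpha_l}(z_l)$ and $|\alpha|=\sum_l\alpha_l$. Let $\Pi_j$ be the projection on the span of $\{h_\alpha:|\alpha|=j\}$.

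\begin{definition}[Information profile]
Let $c_\alpha(y)=\E[h_\alpha(z)\mid y]$, $\lambda_\alpha^2=\E\,c_\alpha(y)^2$ and $\lambda_j^2=\sum_{|\alpha|=j}\lambda_\alpha^2$. Set
\begin{equation}\label{eq:N}
\xi(q)=\sum_{j\ge1}\lambda_j^2q^j,\qquad N(q_0)=\max_{q_0\le q\le1}\frac{d\,q^2}{\xi(q)},
\end{equation}
and
\[
\nstat=N(1),\qquad \nalg=N(d^{-1/2}),\qquad \nsgd=N(d^{-1}).
\]
\end{definition}

Since $\Lambda=\sum_\alpha c_\alpha(y)h_\alpha(z)$, the number $\xi(q)$ is the $\chi^2$-information between $y$ and $Xw$, for a unit vector $w$ with $\ip w\ws^2=q$. In particular $\xi(1)\le d^A$. Redrawing labels with probability $\delta$ only multiplies $\xi$ by $(1-\delta)^2$.

\paragraph{The narrowest passage ---} Here is the heuristic behind \eqref{eq:N}. From squared overlap $q$, a fresh batch of $n$ sequences leads to squared overlap about $n\xi(q)/(dq)$. Progress at $q$ thus requires $n\ge dq^2/\xi(q)$, and a learner pays for the worst value of $q$ on its way. SGD starts from $q=1/d$. Partial traces allow one to skip the range below $d^{-1/2}$. For a fixed link the worst value is, up to constants, an endpoint. On long sequences it can lie well inside the interval, so the escape from initialization is no longer the bottleneck.

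\begin{definition}[Recovery and degree]
A unit vector $\hat w$ \emph{recovers} $\ws$ if $\ip{\hat w}\ws^2\to1$ in probability. An estimator has \emph{degree at most $D$} if it is a sum of functions in $L^2(\Pb_0^{\otimes n})$, each depending on at most $D$ of the $n$ labelled sequences.
\end{definition}

This class contains the polynomials of degree $D$ in the tokens whose coefficients are bounded functions of the labels of the sequences involved. It allows unlimited computation within each sequence.

\section{The sample complexity of efficient algorithms}

From now on Assumption~\ref{as:data} holds, $\eps\in(0,1]$ is fixed and $d\to\infty$. Knowing the link means having access to $\lambda_j$ and $c_\alpha(y)$ for bounded degrees, and to $\E_z\Lambda(z,y)^2$.

\begin{theorem}\label{thm:main}
There is $c=c(A,\eps)>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $n\ge d^{\eps}\nalg$, an algorithm running in time polynomial in $d$ recovers $\ws$.
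\item[(ii)] If $n\le d^{-\eps}\nalg$ and Assumption~\ref{as:noise} holds, every matrix-valued estimator $F$ of degree at most $d^c$ satisfies
\[
\E\|F-\ws\ws^\top\|_F^2\ge1-o(1).
\]
\end{enumerate}
\end{theorem}

The estimator $F=0$ has error $1$, so (ii) excludes even weak recovery. For a fixed link of generative exponent $k$ we have $\xi(q)\approx q^k$, and we find the known rate $d^{\max(1,k/2)}$.

The length disappears from both halves of the proof, which is in Appendix~\ref{app:proofs}. For (i), each sequence is turned into a noisy copy of $\ws^{\otimes j}$ whose moments are controlled by $\lambda_j$ alone. For (ii), a Hoeffding decomposition bounds the best correlation by cumulants of the prior, with weights $\lambda_j^2$.

To locate computational gaps we need the statistical benchmark.

\begin{proposition}\label{prop:stat}
Suppose $\Lambda\lesssim1$ and $\xi'(1)\le d^A$. If $n\ge d^\eps\nstat$, exhaustive search recovers $\ws$. If $n\le d^{-\eps}\nstat$, every unit-norm estimator has $\ip{\hat w}\ws\to0$ in probability.
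\end{proposition}

\section{The sample complexity of SGD}

In this section $\ws$ is fixed. Let $P\in\R^{L\times d}$ be a positional encoding of rank at most $d/2$ with $P\ws=0$, so that it does not itself contain the answer. A \emph{tied one-pass scheme} starts from a uniform unit vector $w_0$ and iterates
\begin{equation}\label{eq:sgd}
w_{t+1}=\frac{a_tw_t+(X_t+P)^\top\psi_t}{\|a_tw_t+(X_t+P)^\top\psi_t\|}.
\end{equation}
Here $(X_t,y_t)$ is a fresh sample, and the nonzero vector $(a_t,\psi_t)\in\R\times\R^L$ is any function of $(X_tw_t,y_t)$, of the past, and of independent randomness. This includes spherical SGD on any student that depends on the input through $(X+P)w$, such as the attention layer and the tied network of \cite{source}, with any loss and any learning rates.

\begin{theorem}\label{thm:sgd}
\begin{enumerate}
\item[(i)] If $n\ge d^\eps\nsgd$, spherical SGD with $P=0$ reaches $\ip{w_t}\ws^2=1-o(1)$ within $n$ steps, with probability at least $1/2-o(1)$. It uses at most two phases, each with a fixed loss and a constant learning rate.
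\item[(ii)] If $n\le d^{-\eps}\nsgd$ and Assumption~\ref{as:noise} holds, every scheme \eqref{eq:sgd} has $\max_{t\le n}\ip{w_t}\ws^2\to0$ in probability.
\end{enumerate}
\end{theorem}

The probability $1/2$ comes from the sign of the initial overlap. Part (ii) concerns the discrete iteration itself, and covers the large learning rates that the analysis of \cite{source} had to set aside.

\paragraph{What positional encoding can do ---} In \cite{source}, alignment with $P$ counts as weak recovery, and positional encoding can bring it about sooner. Theorem~\ref{thm:sgd} shows that alignment with $\ws$ behaves differently. Once the loss is well chosen, no such encoding lowers its sample exponent.

\section{The role of the sequence length}\label{sec:length}

We now evaluate \eqref{eq:N} for $L=\lceil d^\beta\rceil$, with $\beta>0$ fixed and $A$ large enough. The target $g:\R^L\to\R$ is locally Lipschitz, with a gradient of polynomial growth. The label is $g(z)+\mathcal N(0,1)$ clipped to $[-B,B]$, where $1\le B\lesssim1$. With a fixed probability $\delta_0\in(0,1)$ it is replaced by a draw from $\nu/(2B+2)$, where $\nu$ is Lebesgue measure on $(-B,B)$ plus unit atoms at $\pm B$. Then $\Lambda\approx1$ and $\xi'(1)\lesssim\E\|\nabla g\|^2$. Theorems~\ref{thm:main} and~\ref{thm:sgd} therefore apply, and so does Proposition~\ref{prop:stat} in all the cases where we compute $\nstat$. The computations are in Appendix~\ref{app:length}.

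\paragraph{Mean pooling ---} The running examples of \cite{source} are sums over tokens. Fix $\phi$ with $\E\phi=0$ and $\E\phi^2=1$ under $\mathcal N(0,1)$, and let
\begin{equation}\label{eq:pool}
g(z)=\frac1{\sqrt L}\sum_{l=1}^L\phi(z_l),\qquad k_p=\min\{j\ge1:\E[\phi^ph_j]\ne0\}.
\end{equation}
The SIE of $g$ is $k=k_1$.

\begin{theorem}\label{thm:pool}
For the target \eqref{eq:pool}, $\xi(q)\approx\max_{p\ge1}L^{1-p}q^{k_p}$ uniformly on $[1/d,1]$. Hence
\[
\log_d N(d^{-\theta_0})\longrightarrow 1+\max_{0\le\theta\le\theta_0}\ \min_{p\ge1}\big\{(p-1)\beta+(k_p-2)\theta\big\},
\]
where $\theta_0=0,\frac12,1$ give $\nstat,\nalg,\nsgd$ respectively.
\end{theorem}

Raising the label to the power $p$ still exposes the exponent $k_p$, but each additional power costs a factor $L$. Call $\phi$ \emph{generic} if $k_2=1$, as is $(h_k+h_{k+1})/\sqrt2$. The minimum is then $\min\{(k-2)\theta,\beta-\theta\}$. For $\phi=h_k$ we have $k_2=2$, and the terms $p\ge3$ do not affect the maximum. For $k\ge3$ this gives:
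\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\nstat$ & $\nalg$ & $\nsgd$\\
\midrule
generic $\phi$ & $d$ & $\min\{dL^{\frac{k-2}{k-1}},\,d^{k/2}\}$ & $\min\{dL^{\frac{k-2}{k-1}},\,d^{k-1}\}$\\[2pt]
$\phi=h_k$ & $d$ & $\min\{dL,\,d^{k/2}\}$ & $\min\{dL,\,d^{k-1}\}$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, a faint signal of degree one carries the overlap up to $q=L^{-1/(k-1)}$, where degree $k$ takes over. Take $k=3$ and $L=\sqrt d$. The detection scale $\min_jd^{j/2}/\lambda_j^2$ is $d$, and the best single-degree rate $\min_jd^{\max(1,j/2)}/\lambda_j^2$ is $d^{3/2}$. The true answer is $d^{5/4}$.

\paragraph{The SIE as a computational exponent ---} That the SIE prevails on long sequences does not depend on additivity or on symmetry.

\begin{theorem}\label{thm:diffuse}
Fix $k\ge2$. Let $g\in C^2(\R^L)$ satisfy $\Pb(|g|\le B)\ge1/2$, $\|\Pi_kg\|_2\gtrsim1$, and $\|\Pi_jg\|_2\lesssim L^{-1/2}$ for $1\le j<k$. Suppose that
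\begin{equation}\label{eq:hess}
\big(\E\|\nabla^2g\|_{\mathrm{op}}^4\big)^{1/4}\lesssim L^{-1/2}.
\end{equation}
Then $q^k\lesssim\xi(q)\lesssim q^k+q/L$ on $[0,1]$. In particular $\nstat\approx d$, and
\[
\nalg\approx d^{k/2}\ \text{ if }L\ge d^{(k-1)/2},\qquad \nsgd\approx d^{k-1}\ \text{ if }L\ge d^{k-1}.
\]
Condition \eqref{eq:hess} holds for every pooled attention layer
\begin{equation}\label{eq:layer}
g(z)=\frac1{\sqrt L}\sum_i\sigma_i\bigg(z_i,\frac{\sum_je^{s_{ij}(z_i,z_j)}v_j(z_j)}{\sum_je^{s_{ij}(z_i,z_j)}}\bigg)
\end{equation}
in which $\sigma_i,s_{ij},v_j$ and their first two derivatives are uniformly bounded.
\end{theorem}

For $k\ge3$, the first row of the table shows that neither threshold on $L$ can be lowered. Beyond the second one, no choice of loss improves on the exponent $\mathrm{SIE}-1$ found in \cite{source}.

\paragraph{Unbounded scores ---} In the layer $S=\softmax(zz^\top)$ of \cite{source} the scores are unbounded, and extreme tokens matter. Call a link \emph{position-symmetric} if it is invariant under a transitive group of permutations of the positions, for instance the cyclic shifts.

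\begin{proposition}\label{prop:peak}
If $g$ is position-symmetric and $\E\|\nabla g\|_{\ell^1}^2\lesssim1$, then $\nalg\gtrsim dL$. This applies to $g=\Tr S$ and to $g=\log\max_iS_{ii}$. For the latter, with $B\ge\log L$, we have $\nstat\approx d$ and $\nalg\approx\nsgd\approx dL$.
\end{proposition}

\paragraph{The gain from tying ---} In the \emph{untied problem}, $z_l=\ip{x_l}{w_l}$ for independent uniform unit vectors $w_1,\dots,w_L$, and the goal is to estimate $w_1$. A learner that is equivariant under separate rotations of the tokens has the same risk on this problem as on the SSI model. Untied and fully connected networks trained by SGD from an isotropic initialization are equivariant in this sense.

\begin{theorem}\label{thm:gain}
Consider any position-symmetric link satisfying Assumptions~\ref{as:data} and~\ref{as:noise}. If $n\le d^{-\eps}L\,\nalg$, every estimator of degree at most $d^c$ in the untied problem has $\E\|F-w_1w_1^\top\|_F^2\ge1-o(1)$. For the targets \eqref{eq:pool}, $n\ge d^\eps L\,\nalg$ samples suffice to recover $w_1$ in polynomial time.
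\end{theorem}

For $\phi=h_2$, the two networks compared in \cite{source} differ by a factor $L^2$. Between optimal learners the factor is $L$.

\appendix

\section{Mathematical preliminaries and notations}

Norms of tensors are Euclidean unless marked otherwise, and $\|\cdot\|_p$ is the Gaussian $L^p$ norm. We write $\E_z$ for integration over a standard Gaussian $z$, with $y$ held fixed. Constants $C,c'>0$ do not depend on $d$. ``With high probability'' means with probability $1-o(1)$.

\paragraph{Hermite tensors} Let $\mathcal H_j(x)$ be the symmetric tensor with $\ip{\mathcal H_j(x)}{u^{\otimes j}}=h_j(\ip xu)$ for unit $u$, and let $H_\alpha(X)=\bigotimes_l\mathcal H_{\alpha_l}(x_l)$. The polynomials $\ip{H_\alpha(X)}U$ are orthogonal for different $\alpha$. For unit $u,v$,
\begin{equation}\label{eq:herm}
\E\ip{H_\alpha(X)}U^2\le\|U\|^2,\qquad \E[h_\alpha(Xu)h_{\alpha'}(Xv)]=\ind_{\alpha=\alpha'}\ip uv^{|\alpha|}.
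\end{equation}

\paragraph{Gaussian calculus} We use the following standard facts (see \cite{janson}), whose constants do not depend on the number of variables. A Hilbert-valued polynomial $F$ of degree $j$ satisfies $\|F\|_p\le(p-1)^{j/2}\|F\|_2$ for $p\ge2$ (hypercontractivity). By duality, $\|\Pi_jf\|_2\le C_{j,p}\|f\|_p$ for $1<p\le2$. Moreover $\nabla\Pi_jf=\Pi_{j-1}\nabla f$, and $j\E[Ff]=\E\ip{\nabla F}{\nabla f}$ when $F=\Pi_jF$. Finally, $\|f-\E f\|_2\le\|\nabla f\|_2$ (Poincar\'e).

\paragraph{Cumulants} The joint cumulant of $V_0,\dots,V_t$ is
\[
\kappa(V_0,\dots,V_t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\E\prod_{i\in b}V_i,
\]
where $\pi$ runs over the partitions of $\{0,\dots,t\}$. It is multilinear, and it vanishes if the variables split into two nonempty independent families. If all $|V_i|\le1$, it is at most $(t+1)^t$ in absolute value: a partition together with an ordering of the blocks that avoid $0$ is encoded by a map $[t]\to\{0,\dots,t\}$. Grouping the moment--cumulant formula by the block of $0$ gives
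\begin{equation}\label{eq:momcum}
\E\Big[V_0\prod_{i=1}^nV_i\Big]=\sum_{I\subseteq[n]}\kappa\big(V_0,(V_i)_{i\in I}\big)\ \E\prod_{i\in[n]\setminus I}V_i .
\end{equation}

\paragraph{Random matrices} For independent centered symmetric $d\times d$ matrices $Y_i$, the main theorem of \cite{tropp} gives
\begin{equation}\label{eq:tropp}
\Big(\E\big\|\textstyle\sum_iY_i\big\|_{\mathrm{op}}^2\Big)^{1/2}\le C\sqrt{\log d}\ \big\|\textstyle\sum_i\E Y_i^2\big\|_{\mathrm{op}}^{1/2}+C\log d\ \big(\E\max_i\|Y_i\|_{\mathrm{op}}^2\big)^{1/2}.
\end{equation}

\section{Formalization and proofs}\label{app:proofs}

\subsection{Two properties of the profile}

Let $q_0\in\{d^{-1},d^{-1/2}\}$, and put $s_j=n\lambda_j^2/d$. The first lemma says that two degrees always suffice.

\begin{lemma}\label{lem:two}
Let $n\ge d^\eps N(q_0)$ and $q_1=\max\{q_0,d^{-\eps/2}s_1\}$. For large $d$, either
\begin{enumerate}
\item[(a)] $s_1\ge d^{\eps/4}$, or
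\item[(b)] $q_1\le d^{-\eps/4}$, and $s_jq_1^{j-2}\ge d^{\eps/2}$ for some $2\le j\le J:=\lceil8A/\eps\rceil+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (a) fails, then $q_1\le d^{-\eps/4}$. By hypothesis, $\sum_js_jq_1^{j-2}\ge d^\eps$. The term $j=1$ is at most $d^{\eps/2}$. The terms $j>J$ sum to at most $d^{2A}q_1^{J-2}\le1$. So one of the remaining terms is at least $d^\eps/(2J)$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $J=\lceil8A\rceil+2$ and $c=\eps/(4J)$, so that $c\le\eps/40$. Let $K\ge1$ and $n\le d^{-\eps}KN(q_0)$. For large $d$, there is $q\in[d^cq_0,1]$ with $n\xi(q)\le d^{-\eps/2}Kdq^2$.
\end{lemma}
\begin{proof}
Let $q_*$ attain the maximum in \eqref{eq:N}. If $q_*\ge d^cq_0$, take $q=q_*$. Otherwise take $q=d^cq_0$, so that $q_*\le q\le d^cq_*$ and $q\le d^{-1/4}$. Splitting the series at degree $J$ gives
\[
n\xi(q)\le d^{cJ}n\xi(q_*)+d^{2A}q^J\le d^{-3\eps/4}Kdq^2+q^2.\qedhere
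\]
\end{proof}

\subsection{From sequences to tensors}

\begin{lemma}\label{lem:tensor}
Let $j\ge1$ be bounded and $\lambda_j^2\ge d^{-A}$. Then $\lambda_j\lesssim1$, and there is a symmetric tensor $T=T(X,y)\in(\R^d)^{\otimes j}$, computable in polynomial time, such that
\[
\E T=\mu\,\ws^{\otimes j}\ \text{ with }\ \tfrac12\lambda_j^2\le\mu\le\lambda_j^2,\qquad \E|\ip TU|^p\lesssim\lambda_j^2\|U\|^p
\]
for each fixed $p\ge2$ and all $U$. For unit $w$, $\ip T{w^{\otimes j}}$ is a function of $(Xw,y)$, polynomial in $Xw$.
\end{lemma}
\begin{proof}
All expectations are conditional on $\ws$. Let $M(y)=\E_z\Lambda(z,y)^2$, so that $\E M\le2d^A$. Let $\Lambda_j(z,y)=\sum_{|\alpha|=j}c_\alpha(y)h_\alpha(z)$ and $a(y)^2=\sum_{|\alpha|=j}c_\alpha(y)^2$. Since $\E_z\Lambda=1$, Jensen's inequality gives $\|\Lambda(\cdot,y)\|_{r/(r-1)}\le M(y)^{1/r}$ for $r\ge2$. By H\"older and hypercontractivity, a polynomial $F(X)$ of degree $j$ satisfies
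\begin{equation}\label{eq:holder}
\E\big[|F(X)|^p\mid y\big]\le C_{j,p,r}\,M(y)^{1/r}\|F\|_2^p\qquad(p\ge1).
\end{equation}
Since $a(y)^2=\E[\Lambda_j\mid y]$, the case $p=1$ gives $a\le C_{j,r}M^{1/r}$.

Let $\mathcal G=\{y:M(y)\le d^{6A}\}$. As $r$ is arbitrary, $a\lesssim1$ on $\mathcal G$. Taking $r=4$,
\[
\E[a^2\ind_{\mathcal G^c}]\le Cd^{-3A}\,\E M\le\lambda_j^2/2 .
\]
Thus $\mu:=\E[a^2\ind_{\mathcal G}]$ lies in $[\lambda_j^2/2,\lambda_j^2]$, and $\lambda_j\lesssim1$. Define
\[
T=\ind_{\mathcal G}(y)\,\Sym\sum_{|\alpha|=j}c_\alpha(y)H_\alpha(X).
\]
The sum has at most $L^j$ terms. For unit $w$, we have $\ip T{w^{\otimes j}}=\ind_{\mathcal G}(y)\Lambda_j(Xw,y)$. By \eqref{eq:herm} its mean is $\mu\ip w\ws^j$, which identifies the symmetric tensor $\E T$. For fixed $y$, \eqref{eq:herm} also gives $\|\ip TU\|_2\le a(y)\|U\|$. So \eqref{eq:holder} yields $\E|\ip TU|^p\lesssim\E[a^p\ind_{\mathcal G}]\|U\|^p\lesssim\lambda_j^2\|U\|^p$.
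\end{proof}

Every degree used below has $s_j\ge1/d$, and hence $\lambda_j^2\ge1/n\ge d^{-A}$.

\subsection{The efficient algorithm: proof of Theorem~\ref{thm:main}(i)}

Split the data into $\lceil2/\eps\rceil+2$ batches of equal size, and use a new one at each step. Write $q(v)=\ip v\ws^2/\|v\|^2$.

\paragraph{One step} Let $U$ be a tensor of order $j-1$ independent of the batch, and let $v$ be the batch average of the contraction $T(U,\cdot)\in\R^d$. Suppose that
\[
\rho:=s_j\ip U{\ws^{\otimes(j-1)}}^2/\|U\|^2\ge d^{-1/2}.
\]
By Lemma~\ref{lem:tensor}, $v$ is proportional to $\ws+e$, where $\E\ip eu^2\lesssim1/(\rho d)$ for every unit $u$. So with high probability $\ip e\ws=o(1)$ and $\|e\|^2\le d^{\eps/16}/\rho$. Therefore
\begin{equation}\label{eq:step}
1/q(v)\le1+d^{\eps/8}/\rho .
\end{equation}
Apply Lemma~\ref{lem:two} with $q_0=d^{-1/2}$. In case (a), one step of degree $1$ has $\rho=s_1$ and recovers $\ws$. Assume now case (b), with its degree $j$.

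\paragraph{Reaching $q_1$} If $q_1>q_0$, a step of degree $1$ has $\rho=s_1=d^{\eps/2}q_1$. If $q_1=d^{-1/2}$ and $j$ is odd, a step with $U=I_d^{\otimes(j-1)/2}$ has $\rho=s_jq_1^{j-1}\ge d^{\eps/2}q_1$. In both cases \eqref{eq:step} gives $q(v)\ge q_1$.

If $q_1=d^{-1/2}$ and $j$ is even, let $U=I_d^{\otimes(j-2)/2}$ and $Y=T(U,\cdot,\cdot)/\|U\|$. Then $\E Y=\mu q_1^{(j-2)/2}\ws\ws^\top$. Lemma~\ref{lem:tensor} gives $\|\E Y^2\|_{\mathrm{op}}\lesssim d\lambda_j^2$ and $\E\|Y\|^p\lesssim d^p$ for every fixed $p\ge2$. As $n\le d^A$, the latter implies $\E\max_{i\le n}\|Y_i\|^2\lesssim d^2$. By \eqref{eq:tropp}, the batch average $\bar Y$ satisfies
\[
\E\|\bar Y-\E Y\|_{\mathrm{op}}\lesssim\lambda_j^2\big(s_j^{-1/2}+s_j^{-1}\big)\le4d^{-\eps/4}\|\E Y\|_{\mathrm{op}}.
\]
Its top eigenvector thus already recovers $\ws$.

\paragraph{Power iteration} Given a unit $u$ with $q(u)\ge q_1$, take $U=u^{\otimes(j-1)}$. Then $\rho=s_jq(u)^{j-1}\ge d^{\eps/2}q(u)$, so $1/q(v)\le1+d^{-\eps/4}/q(u)\le1/q_1$. Since $1/q_1\le\sqrt d$, after $\lceil2/\eps\rceil+1$ steps we have $1/q\le1+o(1)$. \qed

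\subsection{A cumulant bound for independent samples}

The next lemma holds for any finitely supported prior on a parameter $w$, and any sample laws $\Pb_w=\Lambda_w\Pb_0$ with $\Lambda_w\in L^2(\Pb_0)$ and $\Lambda_w\ge\delta$. Write $\Lambda_{w,i}$ for $\Lambda_w$ evaluated at the $i$-th sample. Write $\ip\cdot\cdot_0$ and $\|\cdot\|_0$ for the $L^2$ product and norm under powers of $\Pb_0$.

\begin{lemma}\label{lem:cum}
Let $x(w)$ be real, and let $\kappa_t=\kappa(x(w),\Lambda_{w,1}-1,\dots,\Lambda_{w,t}-1)$. The cumulant is taken over $w$, so $\kappa_t$ is a function of $t$ samples. Every real estimator $F$ of degree at most $D$ with $\E F^2<\infty$ satisfies
\[
\E[F\,x(w)]^2\le\E[F^2]\sum_{t=0}^D\binom nt\delta^{-t}\|\kappa_t\|_0^2 .
\]
\end{lemma}
\begin{proof}
Let $E_i^w$ and $E_i^0$ integrate out sample $i$ under $\Pb_w$ and $\Pb_0$. For $I\subseteq[n]$, put
\[
F_I^w=\prod_{i\in I}(1-E_i^w)\prod_{i\notin I}E_i^w\,F,\qquad G_I^w=\prod_{i\in I}(1-E_i^0)\prod_{i\notin I}E_i^w\,F,\qquad G_I=\E_wG_I^w .
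\]
If $|I|>D$, each summand of $F$ ignores some sample in $I$, so $G_I=0$.

The $F_I^w$ form the orthogonal Hoeffding decomposition of $F$ under $\Pb_w^{\otimes n}$. Since $(1-E_i^0)(1-E_i^w)=1-E_i^0$, we have $G_I^w=\prod_{i\in I}(1-E_i^0)F_I^w$, which is an orthogonal projection of $F_I^w$ under $\Pb_0$. Hence
\[
\|G_I^w\|_0^2\le\|F_I^w\|_0^2\le\delta^{-|I|}\,\E[(F_I^w)^2\mid w].
\]
Averaging over $w$ with Jensen's inequality and summing over $I$, we get
\begin{equation}\label{eq:jensen}
\sum_I\delta^{|I|}\|G_I\|_0^2\le\E F^2 .
\end{equation}

Next, $\E[Fx]=\ip F{\E_w[x\prod_i\Lambda_{w,i}]}_0$. Expand the second argument by \eqref{eq:momcum}. The cumulant $\kappa_I=\kappa(x,(\Lambda_{w,i})_{i\in I})$ does not change when $\Lambda$ is replaced by $\Lambda-1$. It is thus a copy of $\kappa_{|I|}$, and by multilinearity it is centered in each sample under $\Pb_0$. Therefore
\[
\E[Fx]=\sum_I\Big\langle\kappa_I,\ \E_w\prod_{i\notin I}E_i^wF\Big\rangle_0=\sum_{|I|\le D}\ip{\kappa_I}{G_I}_0 .
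\]
Cauchy--Schwarz and \eqref{eq:jensen} finish the proof.
\end{proof}

\subsection{Low-degree lower bounds: Theorems~\ref{thm:main}(ii) and~\ref{thm:gain}}

We treat both problems at once. Let $K$ be the number of independent directions. In the tied problem $K=1$ and $w_1=\dots=w_L=\ws$. In the untied problem $K=L$. Take $c$ and $q$ from Lemma~\ref{lem:shift} with $q_0=d^{-1/2}$, and let $D=\lfloor d^c\rfloor$. It suffices to show, uniformly in $F$ of degree at most $D$, that
\begin{equation}\label{eq:corr}
\E\ip F{w_1w_1^\top}\le o(1)\,(\E\|F\|^2)^{1/2}.
\end{equation}

\paragraph{Reduction to signs} A uniform unit vector is a Haar rotation of a uniform element of $\{\pm d^{-1/2}\}^d$. Condition on the $K$ rotations and undo them on the tokens and on $F$. This preserves the degree. So we may take the $K$ directions uniform on this hypercube.

Apply Lemma~\ref{lem:cum} to each entry of $w_1w_1^\top$. Let $\Gamma_t$ be the sum of $\|\kappa_t\|_0^2$ over the entries, so that $\Gamma_0=1/d$. By Cauchy--Schwarz, \eqref{eq:corr} follows if $\sum_{t=1}^D(n/\delta)^t\Gamma_t\to0$.

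Write $w^{\otimes\alpha}=\bigotimes_lw_l^{\otimes\alpha_l}$, so that $\Lambda_w-1=\sum_{\alpha\ne0}c_\alpha(y)\ip{H_\alpha(X)}{w^{\otimes\alpha}}$. Multilinearity and \eqref{eq:herm} give
\begin{equation}\label{eq:gamma}
\Gamma_t\le\sum_{\alpha^1,\dots,\alpha^t\ne0}\ \prod_{i=1}^t\lambda_{\alpha^i}^2\ \big\|\kappa(w_1^{\otimes2},w^{\otimes\alpha^1},\dots,w^{\otimes\alpha^t})\big\|^2,
\end{equation}
where the cumulant of tensors is taken entrywise.

\paragraph{Random configurations} Put $j_0=2$, $j_i=|\alpha^i|$ and $J=\sum_{i=0}^tj_i$. The tensor in \eqref{eq:gamma} has $J$ slots, in $t+1$ groups of sizes $j_i$. Each slot has a \emph{colour} in $[K]$, namely the direction it comes from. An entry assigns a coordinate in $[d]$ to each slot, and thereby one of the $Kd$ independent signs. It equals $d^{-J/2}$ times the cumulant of $t+1$ products of signs. There are $d^J$ entries, so the squared norm is the mean of the squared cumulant over uniformly random coordinates.

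This cumulant is at most $(2t)^t$ in absolute value. It vanishes unless the configuration is
\begin{itemize}
\item \emph{even}: each sign is used an even number of times in total (otherwise flip that sign);
\item \emph{connected}: the graph on $\{0,\dots,t\}$ that joins two groups sharing a sign is connected.
\end{itemize}
Given the sizes, draw the $\alpha^i$ independently with probabilities $\lambda_\alpha^2/\lambda_{j_i}^2$, and then draw the coordinates. Let $p(j_1,\dots,j_t)$ be the probability of an even and connected configuration. Then
\begin{equation}\label{eq:gamma2}
\Gamma_t\le(2t)^{2t}\sum_{j_1,\dots,j_t\ge1}p(j_1,\dots,j_t)\prod_{i=1}^t\lambda_{j_i}^2 .
\end{equation}

\paragraph{Connectedness} A group $i\ge1$ has on average $j_i/K$ slots of each colour. This is trivial for $K=1$, and follows from position symmetry for $K=L$. So the group contains a given colour with probability at most $j_i/K$, and a given sign with probability at most $j_i/(Kd)$.

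Fix a tree on $\{0,\dots,t\}$, root it at $0$, and integrate out the leaves one at a time. The tree is contained in the graph with probability at most $\prod_{\{a,b\}}j_aj_b/(Kd)$, the product being over its edges. By the weighted Cayley formula,
\[
\sum_{\text{trees}}\ \prod_{\{a,b\}}j_aj_b=J^{t-1}\prod_{i=0}^tj_i\le t^te^J2^J\le t^t6^J .
\]
Thus $\Pb(\text{connected})\le t^t6^J(Kd)^{-t}$. In the same way, the graph that joins two groups sharing a colour is connected with probability at most $t^t6^JK^{-t}$. This second event is implied by the first and depends only on the colours.

\paragraph{Evenness} Let $R$ be the average of $d$ independent signs. If colour $l$ has $J_l$ slots, the conditional probability of being even is $\prod_l\E R^{J_l}\le\E|R|^J$. We have $\E R^{2t}\le(t/d)^t$ and $\Pb(|R|>q/6)\le2e^{-dq^2/72}$. For $J>2t$, this gives
\[
\E|R|^J\le(q/6)^{J-2t}(t/d)^t+2e^{-dq^2/72}.
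\]

\paragraph{Conclusion} If $J\le2t$, use the bound on $\Pb(\text{connected})$ and $1\le(q/6)^{J-2t}$. If $J>2t$, use $p\le\min\{1,t^t6^JK^{-t}\}\,\E|R|^J$. In both cases,
\[
p(j_1,\dots,j_t)\le q^J\Big(\frac{36t^2}{Kdq^2}\Big)^t+2e^{-dq^2/72}.
\]
Inserting this in \eqref{eq:gamma2}, we obtain for $1\le t\le D$
\[
(n/\delta)^t\,\Gamma_t\le\Big(\frac{144D^4\,n\xi(q)}{\delta Kdq^2}\Big)^t+2\Big(\frac{4D^2n\xi(1)}\delta\Big)^te^{-dq^2/72}.
\]
The first base is at most $144d^{4c-\eps/2}/\delta=o(1)$. Since $dq^2\ge d^{2c}$, the second terms sum to at most $\exp(Cd^c\log d-d^{2c}/72)=o(1)$. This proves \eqref{eq:corr}. \qed

\subsection{Hitting time of SGD: proof of Theorem~\ref{thm:sgd}(i)}

We use a drift--martingale decomposition, as in \cite{benarous}. A \emph{phase of degree $j$} runs $\tau=\lfloor n/2\rfloor$ steps on the loss $-\ip T{w^{\otimes j}}/j$ of Lemma~\ref{lem:tensor}:
\[
w_{t+1}=\frac{w_t+\gamma G_t}{\sqrt{1+\gamma^2\|G_t\|^2}},\qquad G_t=(I_d-w_tw_t^\top)\,T_t(w_t^{\otimes(j-1)},\cdot).
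\]
On the sphere this loss is a function of $(Xw,y)$, so the update has the form \eqref{eq:sgd}. Choose $\gamma$ by $\tau\gamma^2\lambda_j^2d=d^{-\eps/8}$. Then $\gamma\mu\le1$ and
\begin{equation}\label{eq:drift}
\tau\gamma\mu\ge c'\sqrt{s_j}\,d^{-\eps/16}.
\end{equation}
Let $m_t=\ip{w_t}\ws$ and $r_t=\prod_{i<t}(1+\gamma^2\|G_i\|^2)^{1/2}$. We have exactly
\[
r_tm_t=u_t+W_t,\qquad u_t=m_0+\gamma\mu\sum_{i<t}r_im_i^{j-1}(1-m_i^2),
\]
where $W_t$ is a martingale. By Lemma~\ref{lem:tensor}, $\E\sum_t\gamma^2\|G_t\|^2\lesssim d^{-\eps/8}$, so $r_\tau=1+o(1)$ with high probability. Stopped when $r_t$ exceeds $2$, the martingale has variance $\lesssim\tau\gamma^2\lambda_j^2=d^{-1-\eps/8}$. By Doob's inequality, with high probability,
\begin{equation}\label{eq:track}
m_t=(1+o(1))u_t+o(d^{-1/2})\quad\text{uniformly in }t\le\tau .
\end{equation}
Fix $\eta\in(0,1/2)$ and apply Lemma~\ref{lem:two} with $q_0=1/d$.

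In a phase of degree $1$ from a random start, $u_t$ is nondecreasing, and \eqref{eq:track} gives $u_\tau\ge\min\{1-\eta,\ m_0+\eta\tau\gamma\mu/2\}$. In case (a), \eqref{eq:drift} then gives $u_\tau\ge1-\eta$. In case (b) with $q_1>1/d$, it gives $m_\tau\ge\sqrt{q_1}$ with high probability. In case (b) with $q_1=1/d$ we skip this phase, and $m_0\ge\eta\sqrt{q_1}$ has probability $1/2-O(\eta)-o(1)$.

In case (b), run next a phase of degree $j$ from an overlap at least $\eta\sqrt{q_1}$. By induction and \eqref{eq:track}, $u_t$ is nondecreasing and $m_t=(1+o(1))u_t>0$. While $u_t\le1-\eta$, we have
\[
u_{t+1}\ge u_t\big(1+c_\eta\gamma\mu q_1^{(j-2)/2}\big)
\]
for a constant $c_\eta>0$. By \eqref{eq:drift}, $\tau\gamma\mu q_1^{(j-2)/2}\ge c'd^{3\eps/16}$, which is much larger than $\log d$. Hence $u_\tau>1-\eta$. Letting $\eta\to0$ slowly ends the proof. \qed

\subsection{Failure at every learning rate: proof of Theorem~\ref{thm:sgd}(ii)}

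\paragraph{Removing the encoding} Project $w_t$ on $\ker P$, which contains $\ws$, and normalize. This can only increase the squared overlap. The components of the tokens orthogonal to $\ker P$ are independent of the label and of the other components, so they count as independent randomness. The projected iterates thus follow a scheme \eqref{eq:sgd} with $P=0$, in dimension $d'\ge d/2$. We work with them, and write $q_t$ for their squared overlap.

Lemma~\ref{lem:shift} gives $Q\in[d^{c-1},1]$ with $n\xi(Q)\le d^{1-\eps/2}Q^2$. Put $\bar q=d^{-c/2}Q$, so that $\bar q\to0$ and $d\bar q\ge d^{c/2}$. By convexity, $\xi'(3\bar q)\le\xi'(Q/2)\le2\xi(Q)/Q$. Hence
\begin{equation}\label{eq:budget}
n\,\xi'(3\bar q)/\delta=o(d\bar q).
\end{equation}
We show that with high probability $q_t$ never reaches $3\bar q$.

\paragraph{One step} Condition on the past and on the independent randomness. Write $\ws=mw+\sqrt{1-q}\,e$, where $w=w_t$, $q=m^2<3\bar q$, and $e\perp w$ is a unit vector. Let $z'=Xw$, $b=Xe$, and $\zeta=\ip b\psi/\|\psi\|$. If $\psi=0$, use a fixed unit vector in place of $\psi/\|\psi\|$.

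The unnormalized update has component $\tilde a=a+\ip{z'}\psi$ along $w$ and $\|\psi\|\zeta$ along $e$. Its remaining part has squared norm $\|\psi\|^2V$, where $V\sim\chi^2_{d'-2}$ is independent of $(z',b,y)$. With $Z=\tilde a^2+\|\psi\|^2V$,
\begin{equation}\label{eq:onestep}
q_{t+1}\le\frac{(\tilde am+\sqrt{1-q}\,\|\psi\|\zeta)^2}{Z}\le q+\frac{\zeta^2}V ,
\end{equation}
the last step being Cauchy--Schwarz.

Under $\Pb_0$, $b$ is independent of $(z',y)$, so $\zeta$ is standard Gaussian. Since $\E_0\Lambda^2\le2d^A$, Cauchy--Schwarz shows that $\E[(1+\zeta^2)\ind_{|\zeta|>\log d}]$ is smaller than any power of $d$. So with high probability, $|\zeta|\le\log d$ and $V\ge d/3$ at all steps. Call this event $\mathcal E$. On $\mathcal E$, no step increases $q_t$ by more than $3\log^2d/d\le\bar q$.

Let $\bar\zeta=\zeta\ind_{|\zeta|\le\log d}$, $s=|m|\,\|\psi\|/\sqrt Z$, and $\omega=\operatorname{sign}(m)\,\tilde a\sqrt{(1-q)/Z}\in[-1,1]$. If $q\ge\bar q$, then $\zeta^2-qV\le-qd/4$ on $\mathcal E$. Expanding the square in \eqref{eq:onestep} then gives
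\[
q_{t+1}-q\le\Delta_t:=2\omega s\bar\zeta-s^2d/4 .
\]

\paragraph{The information in one step} We have $\E[b\mid z',y]=\E_b[b\Lambda]/\E_b\Lambda$, where $\Lambda=\Lambda(mz'+\sqrt{1-q}\,b,y)$ and $\E_b$ is a Gaussian integral. Therefore
\[
\E\big\|\E[b\mid z',y]\big\|^2\le\delta^{-1}\E_0\big\|\E_b[b\Lambda]\big\|^2=\delta^{-1}(1-q)\,\xi'(q).
\]
For the equality, note that $\E_0\|\E_b[b\Lambda]\|^2$ is the squared norm of the part of $\Lambda$ of Hermite degree one in $b$. This part receives a fraction $jq^{j-1}(1-q)$ of $\lambda_j^2$. Thus $\bar\mu=\E[\bar\zeta\mid z',y]$ satisfies
\[
\E\bar\mu^2\le\mathcal I:=2\xi'(3\bar q)/\delta+1/n .
\]

\paragraph{A supermartingale} Let $\theta=d/(16\log^2d)$. Both $s$ and $\omega$ are functions of $(z',y,V)$. By Hoeffding's lemma,
\[
\E[e^{\theta\Delta_t}\mid z',y,V]\le\exp\big(\theta(2s|\bar\mu|-s^2d/8)\big)\le\exp\Big(\frac{\bar\mu^2}{2\log^2d}\Big)\le1+\frac{\bar\mu^2}{\log^2d}.
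\]
The second inequality maximizes over $s$, and so holds for every step size. The third uses $|\bar\mu|\le\log d$. Hence, started at any time and stopped when $q_t$ leaves $[\bar q,3\bar q)$, the process $\exp\sum_t(\theta\Delta_t-\mathcal I/\log^2d)$ is a supermartingale.

With high probability the initial squared overlap is below $\bar q$. If it is, and $\mathcal E$ holds, reaching $3\bar q$ requires a stretch in $[\bar q,3\bar q)$ that starts below $2\bar q$. Along this stretch $\sum_t\Delta_t\ge\bar q$. By the maximal inequality and a union bound over starting times, this has probability at most
\[
n\exp\Big(-\frac{d\bar q/16-n\mathcal I}{\log^2d}\Big),
\]
which tends to zero by \eqref{eq:budget}. \qed

\subsection{Exhaustive search: proof of Proposition~\ref{prop:stat}}

Let $\hat w$ maximize the empirical mean of $\Lambda(Xv,y)-1$ over $v$ in a $d^{-A}$-net of the sphere, of size $e^{O(d\log d)}$. By \eqref{eq:herm}, this statistic has mean $\xi(\ip v\ws)$. Its absolute value is $\lesssim1$ and its variance is $\lesssim\xi(1)$. By Bernstein's inequality, with high probability all empirical means have error $\lesssim\sqrt{\xi(1)d/n}+d/n\le2d^{-\eps/2}\xi(1)$.

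Some point of the net has mean at least $\xi(1)-\xi'(1)d^{-2A}$. This is $(1-o(1))\xi(1)$, because $\xi(1)\ge d/n\ge d^{1-A}$. So $\xi(\ip{\hat w}\ws)\ge(1-o(1))\xi(1)$. Recovery follows from $|\xi(m)|\le|m|\,\xi(1)$.

Conversely, if $n\le d^{-\eps}\nstat$, the mutual information between $\ws$ and the data is at most $n\xi(1)=o(d)$. The set $\{w:\ip w{\hat w}^2\ge\eta\}$ has measure at most $2e^{-\eta d/2}$, and Fano's inequality concludes. \qed

\section{Further analysis on the effect of sequence length}\label{app:length}

Let $f_y(u)$ be the $\nu$-density of the label of Section~\ref{sec:length} given $g=u$. It lies in $[\delta_0/(2B+2),1]$, and each of its derivatives in $u$ is bounded uniformly in $y$ and $B$. Thus $\Lambda\approx1$, $\xi(1)\lesssim1$, and
\begin{equation}\label{eq:lam}
\lambda_\alpha^2\approx\int\E[f_y(g)h_\alpha]^2\,\nu(\mathrm dy)
\end{equation}
uniformly in $\alpha$. In particular $\xi'(1)=\sum_jj\lambda_j^2\lesssim\E\|\nabla g\|^2$.

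For lower bounds, let $|\mathcal T|\le B$ and $f(u)=\E[\mathcal T(y)\mid g=u]$. Since $\E[f(g)h_\alpha]=\E[\mathcal T(y)c_\alpha(y)]$,
\begin{equation}\label{eq:lamlow}
\lambda_\alpha^2\gtrsim\E[f(g)h_\alpha]^2 .
\end{equation}
We write $f_*$ for the function obtained from $\mathcal T(y)=y$. It satisfies $0\le f_*'\le1$, and $f_*'\ge c'$ on $[-B,B]$.

\subsection{Mean pooling: proof of Theorem~\ref{thm:pool}}

Let $\Xi(q)=\max_pL^{1-p}q^{k_p}$. Fix an integer $\bar p$ with $(\bar p-1)\beta\ge k$. For $q\ge1/d$ we have $L^{1-\bar p}\le q^k\le\Xi(q)$, so only $p\le\bar p$ matters in $\Xi$. For $i\ge1$, let $p(i)$ be the least $p$ with $\E[\phi^ph_i]\ne0$, or $\bar p$ if there is no such $p\le\bar p$. In either case, $L^{1-p(i)}q^i\le\Xi(q)$.

\paragraph{Upper bound} The degrees $j\ge k$ contribute at most $\xi(1)q^k\lesssim\Xi(q)$. Let $0<|\alpha|<k$, with nonzero entries $i_1,\dots,i_s$, and let $m=\sum_rp(i_r)$. Write $g=g_0+\Delta$, where $\Delta$ collects the $s$ terms in the support of $\alpha$. Then $g_0$ is independent of $(\Delta,h_\alpha)$.

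For $a<m$, each monomial of $\Delta^a$ contains, for some $r$, the $r$-th token to a power below $p(i_r)$. Hence $\E[\Delta^ah_\alpha]=0$. Taylor's formula around $g_0$ now gives $|\E[f_y(g)h_\alpha]|\le CL^{-m/2}$. At most $L^s$ indices $\alpha$ have these nonzero entries. By \eqref{eq:lam}, their contribution to $\xi(q)$ is
\[
\lesssim\prod_{r=1}^sL^{1-p(i_r)}q^{i_r}\le\Xi(q),
\]
since every factor is at most $\min\{1,\Xi(q)\}$. The number of lists $(i_1,\dots,i_s)$ is bounded.

\paragraph{Lower bound} Fix $p\le\bar p$. Let $j=k_p$ and $m=p(j)\le p$, so that $\E[\phi^mh_j]\ne0$. For $|\mathcal T|\le1$ supported in $(-1,1)$, the same expansion in the single token $l$ gives
\[
\E[f(g)h_j(z_l)]=\frac{L^{-m/2}}{m!}\,\E[\phi^mh_j]\ \E f^{(m)}(g_0)+O(L^{-(m+1)/2}).
\]
Let $\varphi$ be the density of $\mathcal N(0,2)$. By the central limit theorem,
\[
\E f^{(m)}(g_0)\to(1-\delta_0)(-1)^m\int_{-1}^1\mathcal T(y)\,\varphi^{(m)}(y)\,\mathrm dy,
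\]
which is nonzero for $\mathcal T=\operatorname{sign}\varphi^{(m)}$ on $(-1,1)$. By \eqref{eq:lamlow}, the index $\alpha$ with the single entry $k_p$ at position $l$ has
\begin{equation}\label{eq:single}
\lambda_\alpha^2\gtrsim L^{-p}.
\end{equation}
Summing over $l$ gives $\xi\gtrsim\Xi$. The formula for the exponent follows by setting $q=d^{-\theta}$ in \eqref{eq:N}. \qed

\paragraph{The upper bound in Theorem~\ref{thm:gain}} In the untied problem, $(x_1,y)$ is an SSI model of length one with direction $w_1$. By \eqref{eq:single}, its profile is $\gtrsim\Xi/L\approx\xi/L$ on $[1/d,1]$. Apply Theorem~\ref{thm:main}(i) to it, with $\eps/2$. \qed

\subsection{Targets with a small Hessian: proof of Theorem~\ref{thm:diffuse}}

Condition \eqref{eq:hess} is the one that appears in second-order Poincar\'e inequalities \cite{chatterjee}. We show that it makes every label transformation act as a scalar on the first $k$ degrees. Precisely, for $f\in C^1$ with $|f'|\le C$,
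\begin{equation}\label{eq:scalar}
\big\|\Pi_jf(g)-\E[f'(g)]\,\Pi_jg\big\|_2\lesssim L^{-1/2}\qquad(1\le j\le k).
\end{equation}
Let $F=\Pi_jF$ have $\|F\|_2=1$. Let $u_r$ be the tensor of order $r-1$ obtained by contracting one index of $\nabla^rF$ with $\nabla g$. Note that $u_{j+1}=0$. The entries of $\nabla^rF$ have Hermite degree exactly $j-r$, so
\[
\|\E u_r\|\le C\|\Pi_{j-r+1}g\|_2\lesssim L^{-1/2}\qquad(2\le r\le j).
\]
The derivative $\nabla u_r$ is the sum of $u_{r+1}$ and a contraction of $\nabla^rF$ with $\nabla^2g$. By the Poincar\'e inequality and hypercontractivity,
\[
\|u_r-\E u_r\|_2\le\|u_{r+1}\|_2+C\big(\E\|\nabla^2g\|_{\mathrm{op}}^4\big)^{1/4}.
\]
Downward induction on $r$ gives $\|u_1-\E u_1\|_2\lesssim L^{-1/2}$. Finally, $j\E[Ff(g)]=\E[f'(g)u_1]$ and $\E u_1=j\E[Fg]$. Taking the supremum over $F$ proves \eqref{eq:scalar}.

With $f=f_y$, \eqref{eq:lam} and \eqref{eq:scalar} give $\lambda_j^2\lesssim1/L$ for $j<k$. Hence $\xi(q)\lesssim q/L+q^k$. With $f=f_*$, we have $\E f_*'(g)\ge c'/2$, so \eqref{eq:lamlow} and \eqref{eq:scalar} give $\lambda_k\gtrsim1$. If $L\ge q_0^{1-k}$, then $\xi(q)\approx q^k$ on $[q_0,1]$, and $N(q_0)\approx dq_0^{2-k}$.

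It remains to treat \eqref{eq:layer}. Its $i$-th summand is a function of $z_i$ and of the two averages $L^{-1}\sum_je^{s_{ij}}v_j$ and $L^{-1}\sum_je^{s_{ij}}$. The second average is bounded below, so this function has bounded first and second derivatives. By the chain rule, the derivative $\partial_a\partial_b$ of the summand is $O(L^{-|\{a,b\}\setminus\{i\}|})$. Summing over $i$, the diagonal entries of $\nabla^2g$ are $O(L^{-1/2})$ and the others are $O(L^{-3/2})$. The absolute row sums are thus $O(L^{-1/2})$, which gives \eqref{eq:hess}. \qed

\subsection{Unbounded scores: proof of Proposition~\ref{prop:peak}}

\paragraph{Lower bound} We use an influence estimate in the style of \cite{bks}. Let $1<p\le2$. By symmetry, $\E|\partial_lg|^p\le\E\|\nabla g\|_{\ell^1}^p/L\lesssim1/L$. Hence
\[
j\|\Pi_jf_y(g)\|_2^2=\sum_l\big\|\Pi_{j-1}[f_y'(g)\,\partial_lg]\big\|_2^2\le C\sum_l\|\partial_lg\|_p^2\lesssim L^{1-2/p}.
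\]
As $p$ can be taken close to $1$, $\lambda_j^2\lesssim1/L$ for each fixed $j$. So $\xi(q)\lesssim q/L+q^J$ for every fixed $J$. Taking $q=d^{-\eta}$ and $J$ large gives $\nalg\gtrsim d^{1-\eta}L$ for every small $\eta>0$.

For $S=\softmax(zz^\top)$, we have $\log S_{ii}=z_i^2-\log\sum_je^{z_iz_j}$, so $\|\nabla\log S_{ii}\|_{\ell^1}\le4\max_l|z_l|$. If $z_i$ has the $r$-th largest modulus among the coordinates of its sign, then $S_{ii}\le1/r$. Hence $\Tr S\le2(1+\log L)$. Since $\E\max_lz_l^2\lesssim1$, both targets satisfy the hypothesis.

\paragraph{Upper bounds} Let $g=\log\max_iS_{ii}$. If $0<z_i\le z_a=\max_lz_l$, then $z_i(z_i-z_j)\le z_a(z_a-z_j)$ for all $j$, so $S_{ii}\le S_{aa}$. The same holds on the negative side. The maximum is therefore attained at the largest positive or the most negative coordinate $z_a$. There,
\[
g=-\log\sum_je^{-u_j}\in[-\log L,0],\qquad \ip z{\nabla g}=\frac{2\sum_ju_je^{-u_j}}{\sum_je^{-u_j}}\ge0,\qquad u_j=z_a(z_a-z_j)\ge0 .
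\]
For each of the two extreme coordinates, $|z_a|/\sqrt{2\log L}\to1$ in probability, and the two values of $\min_{j\ne a}u_j$ converge in law to independent standard exponentials \cite{llr}. Let $\mathcal E$ be the event that, on both sides, $\min_{j\ne a}u_j\in[1,2]$ and $|z_a|/\sqrt{\log L}\in[1,2]$. Then $\Pb(\mathcal E)\ge c'$, and $\ip z{\nabla g}\ge c'$ on $\mathcal E$. With $F=(2L)^{-1/2}\sum_l(z_l^2-1)$,
\[
\E[Ff_*(g)]=(2L)^{-1/2}\,\E[f_*'(g)\ip z{\nabla g}]\ge c'L^{-1/2}.
\]
By \eqref{eq:lamlow}, $\lambda_2^2\gtrsim1/L$. Hence $\nalg\le\nsgd\le d/\lambda_2^2\lesssim dL$.

Finally, let $\Phi$ move both extreme coordinates outwards by $(\log L)^{-1/2}$. This map is injective and preserves volume. On $\mathcal E$, it lowers the Gaussian density by a factor at most $e^5$. It also raises each $u_j$ with $j\ne a$ by at least $1$, on both sides, so that $g\circ\Phi-g\ge c'$ on $\mathcal E$. Therefore
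\[
2\Var g\ge e^{-5}\,\E\big[\ind_{\mathcal E}\big((g-\E g)^2+(g\circ\Phi-\E g)^2\big)\big]\ge c' .
\]
By \eqref{eq:lamlow}, $\xi(1)\gtrsim\Var f_*(g)\ge c'$, which gives $\nstat\approx d$. \qed

\end{document}
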